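\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\sg}{\varsigma}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}

\title{Uniform Approximation by Quantized Neural Networks\\ under Additive Noise: the Optimal Number of Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Spallanzani, Cavigelli, Leonardi, Bertogna and Benini proved that Heaviside networks with ternary weights approximate every Lipschitz function on a $d$-dimensional cube with uniform error $\eps$. Their construction has order $\eps^{-d}$ neurons, and it applies only after the additive parameter noise of their model has been annealed to zero. We prove the theorem with the noise left on, and we determine the optimal size. For every noise level $\sg\ge0$, a single network with binary weights, five hidden layers and
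\[
O\Big(\eps^{-d/2}+\eps^{-1}+J\,\frac{\sg^2}{\eps^2}\log\frac{J}{\delta}\Big),\qquad J=\frac{1+\sg}{\eps+\sg},
\]
neurons has uniform error at most $\eps$ with probability $1-\delta$, under every symmetric sub-Gaussian noise of that level. For Gaussian noise, this size is optimal among ternary networks of any depth, jointly in $\eps$, $\sg$ and $\delta$. We also find the optimal size for uniform noise, which can be smaller by a logarithmic factor. In particular, a fixed positive noise level costs only a constant factor in size if and only if $d\ge4$.
\end{abstract}

\section{Introduction}
Quantized neural networks (QNNs) restrict weights and activations to a few values in order to reduce the cost of inference. Spallanzani \emph{et al.} \cite{S19} studied two questions about them. The first is what they can approximate. The answer, \cite[Theorem~1]{S19}, is that two hidden Heaviside layers with weights in $\{-1,0,+1\}$, followed by a real affine map, approximate any Lipschitz function on a cube uniformly. The second is how to train them. For this purpose, noise is added to the weights and biases and then gradually removed.

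The approximation theorem concerns only the end of this process, where the noise is zero. Its network has one detector for each of about $\eps^{-d}$ cells, and an arbitrarily small Gaussian perturbation of the biases disables each detector with probability $1/2$. It is therefore natural to ask whether accuracy requires annealing at all, and how many neurons a given amount of noise costs. The same question arises for hardware in which thresholds cannot be set exactly.

Our contributions are as follows.
\begin{enumerate}
\item We extend \cite[Theorem~1]{S19} to every noise level, using only the weights $\pm1$. The network depends on a bound for the noise, but not on its law. At any fixed noise level and confidence, it has $O(\eps^{-d/2}+\eps^{-2})$ neurons. For $d\ge3$ this is polynomially smaller than the noiseless network of \cite{S19} (Theorem~\ref{th:upper}).
\item We prove a matching lower bound for Gaussian noise. It holds at every depth, and its constant is independent of the accuracy, the noise level and the confidence (Theorem~\ref{th:gauss}).
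\item We determine the optimal size for uniform noise, which is the noise used in the experiments of \cite{S19} (Theorem~\ref{th:uniform}).
\item We deduce how far the noise must be annealed before it stops affecting the order of the size (Corollary~\ref{cor:free}).
\end{enumerate}

\section{Related work}
Without noise, Yayla \emph{et al.} \cite{Yayla} proved universality of fully connected binary networks with two hidden layers. Nguyen \emph{et al.} \cite{Nguyen} and Kong \emph{et al.} \cite{Kong} approximated Lipschitz functions by Heaviside networks with hidden widths $O(\eps^{-1})$ and $O(\eps^{-d})$, and showed that the first width cannot be reduced. We reuse that lower bound. With real weights and skip connections, Kong \emph{et al.} reached the error $(Lp^2)^{-1/d}$ at depth $L$ and width $p$, up to logarithms. Rates for quantized weights with continuous activations are given in \cite{GL,Ou}.

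Storing a table with a number of threshold gates close to the square root of its length goes back to Nechiporuk \cite{Nech} and Lupanov \cite{Lup}; see also \cite{Ver}. Coding a Lipschitz function by its increments is due to Kolmogorov and Tikhomirov \cite{KT} and was used for networks by Yarotsky \cite{Yar}. Our term $\eps^{-d/2}$ comes from these ideas. What we add is that it survives noise without any logarithmic loss. For this we use a random code of Kashin type \cite{Kashin,LV} and discrepancy rounding \cite{Spencer,LSV}.

Reliable Boolean computation with unreliable gates was studied by von Neumann \cite{vN}, and Pippenger \cite{Pip} showed that constant redundancy suffices for almost all Boolean functions. Lower bounds for noisy binary neurons appear in \cite{Zhou}, and Norton \cite{Norton} protects ternary threshold networks by replication. These works have discrete inputs. Universality is also known for stochastic computing with exact activation functions \cite{Wang}, for stochastic networks on finite input sets \cite{MM}, and for dropout networks \cite{Manita}.

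A noisy first layer is an array of noisy comparators, as in stochastic resonance \cite{Stocks} and one-bit mean estimation \cite{KD}. The closest lower bound is due to Lau and Scarlett \cite{LS}. In the worst case over laws of variance at most $\sg^2\le1$, estimating one location in $[-1,1]$ to accuracy $\eps<\sg/2$ takes $\Omega(\sg\eps^{-2}\log(1/\delta))$ non-adaptive interval queries. In our lower bounds the law is fixed, and one sample of the noise has to serve all locations at once. The proofs adapt Fano's method \cite{Tsy} and the second moment method \cite{IS} to this situation. We know of no earlier matching bounds for uniform approximation by noisy QNNs.

\section{Noisy QNNs and their approximation properties}
Fix $d\ge1$ and $S>0$, and let $X^0=[0,S]^d$. As in \cite{S19}, $\Lip_\lambda(X^0)$ is the class of $\lambda$-Lipschitz functions $f:X^0\to[-\lambda,\lambda]$. Distances are Euclidean, and $\omega_f$ is the modulus of continuity of $f$. Unless stated otherwise, the positive constants $C,c,\eps_0$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$ and $S$.

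Let $H(t)=\one[t\ge0]$, and let $\zeta(t)=-1+H(t+\frac12)+H(t-\frac12)$ be the ternary quantizer. A \textbf{network} consists of one or more fully connected hidden layers
\begin{equation}\label{eq:layer}
x^{\ell}=H\big(\zeta(w^\ell+\nu_{w^\ell})\cdot x^{\ell-1}+b^\ell+\nu_{b^\ell}\big),
\end{equation}
followed by a real affine map with values in $\R$. The functions $H$ and $\zeta$ act entrywise. The real arrays $w^\ell,b^\ell$ are the \textbf{means}, and the random arrays $\nu_{w^\ell},\nu_{b^\ell}$ are the \textbf{noise}. This is the stochastic layer of \cite[Section~3]{S19}, with the activation of their Theorem~1. We keep the final affine map exact, since noise on its bias would pass straight to the output. The \textbf{size} is the number of hidden neurons. We write $\Phi_\nu$ for the function computed, so that $\Phi_0$ is an ordinary QNN. The network is \textbf{binary} if all entries of all the $\zeta(w^\ell)$ are $\pm1$.

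The entries of the noise are always independent. The noise has \textbf{level} $\sg>0$ if every entry satisfies
\begin{equation}\label{eq:tail}
\PP(|\nu|>t)\le2e^{-t^2/(2\sg^2)}\qquad(t>0),
\end{equation}
and, within each layer, the bias noises have a common symmetric law. Level $0$ means no noise. Level $\sg$ includes zero noise, as well as centred Gaussian and uniform noise of any standard deviation at most $\sg$. Different layers may have different laws.

A network \textbf{$(\eps,\delta)$-approximates} $f$ if
\[
\PP\Big(\sup_{x\in X^0}|\Phi_\nu(x)-f(x)|\le\eps\Big)\ge1-\delta .
\]
Thus the noise is drawn once, and the resulting QNN must be accurate at every input. Set
\[
J=\frac{1+\sg}{\eps+\sg},\qquad
\cT=J\,\frac{\sg^2}{\eps^2}\log\frac J\delta,\qquad
\cN(\eps,\sg,\delta)=\eps^{-d/2}+\eps^{-1}+\cT .
\]

\begin{theorem}[Uniform approximation by noisy QNNs]\label{th:upper}
Let $0<\eps\le1$, $0<\delta\le1/8$, $\sg\ge0$ and $f\in\Lip_\lambda(X^0)$. There is a binary network with five hidden layers and size at most $C\cN(\eps,\sg,\delta)$ that $(\lambda\eps,\delta)$-approximates $f$ under every noise of level $\sg$. The same holds for every continuous $f$, with $2\omega_f(\eps/2)$ in place of $\lambda\eps$. If the size bound is dropped, two hidden layers suffice.
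\end{theorem}

Zero noise is admissible, so the same network also satisfies $\|\Phi_0-f\|_\infty\le\lambda\eps$. This is the approximation asserted in \cite[Theorem~1]{S19}. The next result shows that no term of $\cN$ can be reduced, even when the law of the noise is known and only the first biases are noisy.

\begin{theorem}[Optimality for Gaussian noise]\label{th:gauss}
Let $0<\eps\le\eps_0$, $0<\delta\le1/8$ and $\sg\ge0$. There is $f\in\Lip_1(X^0)$ with the following property. If a network of any depth $(\eps,\delta)$-approximates $f$, and its first-layer bias noises are centred Gaussian with variance $\sg^2$, then its size is at least $c\,\cN(\eps,\sg,\delta)$.
\end{theorem}

The experiments in \cite{S19} use uniform noise, with a standard deviation that decreases from $\sqrt3/6$. This corresponds to half-widths $a\le1/2$. A network designed for this law can exploit the jumps of its density.

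\begin{theorem}[Optimal size for uniform noise]\label{th:uniform}
Let $0<\eps\le\eps_0$, $0<\delta\le1/8$ and $6\eps\le a\le1/2$, and let all entries of the noise be uniform on $[-a,a]$. Let $N$ be the least integer such that every $f\in\Lip_1(X^0)$ is $(\eps,\delta)$-approximated by a network of size at most $N$. Then
\[
N\asymp\eps^{-d/2}+\frac{a}{\eps^2}\,\frac{\log(1/(\eps\delta))}{\log(a/\eps)} .
\]
Five hidden layers suffice for the upper bound.
\end{theorem}

All three theorems are proved in Appendix~\ref{app}.

\section{The five-layer construction}
A weight $\pm1$ can be protected by placing its mean far from the thresholds of $\zeta$. The weight $0$ cannot, so Theorem~\ref{th:upper} avoids it. Every neuron then receives every output of the previous layer, and unwanted outputs have to cancel. Biases have no protection of this kind. The five layers have the following roles.
\begin{enumerate}
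\item Banks of noisy comparators measure the input. Each coordinate range splits into about $J$ windows of length $\eps+\sg$, and each window receives about $1+(\sg/\eps)^2\log(J/\delta)$ neurons.
\item One neuron for each grid hyperplane decides on which side the input lies. These neurons are not replicated, since independent copies would disagree near the hyperplane. With single neurons, either decision gives the address of a nearby cell.
\item A second family of banks amplifies the digits of this address.
\item Each half of the address is expanded into a dense codeword.
\item About $\eps^{-d/2}+\eps^{-1}$ neurons read the table of $f$ from the codewords. Their margins exceed the noise, so they need no replication either.
\end{enumerate}
Only the fifth layer and the affine map depend on $f$.

\section{The cost of noise}
Table~\ref{tab} lists the optimal sizes at fixed confidence. For example, let $d=2$ and let the noise have scale $\sqrt\eps$. The optimal size is then of order $\eps^{-3/2}\log(1/\eps)$ for Gaussian noise and $\eps^{-3/2}$ for uniform noise. The variance alone therefore does not determine the cost.

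\begin{table}[ht]
\centering
\caption{Order of the optimal size for $\Lip_1(X^0)$ when $\delta$ is fixed.}\label{tab}
\begin{tabular}{lll}\toprule
Noise & Range & Size\\\midrule
Gaussian & $0\le\sg\le\eps$ & $\eps^{-d/2}+\eps^{-1}+\sg^2\eps^{-3}\log(1/\eps)$\\
Gaussian & $\eps\le\sg\le1$ & $\eps^{-d/2}+\sg\,\eps^{-2}\log(2/\sg)$\\
Gaussian & $\sg\ge1$ & $\eps^{-d/2}+\sg^2\eps^{-2}$\\
Uniform & $6\eps\le a\le1/2$ & $\eps^{-d/2}+a\,\eps^{-2}\log(1/\eps)/\log(a/\eps)$\\\bottomrule
\end{tabular}
\end{table}

Comparing the first three rows with their value at $\sg=0$ gives the following.

\begin{corollary}[Necessary amount of annealing]\label{cor:free}
Fix $\delta\in(0,1/8]$ and let $\eps\to0$. Under Gaussian noise of standard deviation $\sg=\sg(\eps)$, the optimal size has its noiseless order $\eps^{-\max(1,d/2)}$ if and only if
\[
\sg=\begin{cases}
O\big(\eps/\sqrt{\log(1/\eps)}\big), & d=1,2,\\
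O\big(\sqrt\eps/\log(1/\eps)\big), & d=3,\\
O\big(\eps^{1-d/4}\big), & d\ge4 .
\end{cases}
\]
\end{corollary}

For $d\ge5$, the noise may even grow without bound as the error tends to zero.

\section{Conclusions}
Uniform approximation by QNNs does not require the parameter noise to be removed. We determined, up to constants, the number of neurons needed for Gaussian noise of every variance and for uniform noise in the range of Theorem~\ref{th:uniform}. The results concern sampled networks. They do not address training or the layerwise expectations used by the algorithm of \cite{S19}. We have not optimized the dependence on $d$, and we do not claim that five hidden layers are necessary for the optimal size.

\begin{thebibliography}{99}\small
\bibitem{S19} M. Spallanzani, L. Cavigelli, G. P. Leonardi, M. Bertogna, L. Benini, ``Additive noise annealing and approximation properties of quantized neural networks,'' arXiv:1905.10452, 2019.
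\bibitem{Yayla} M. Yayla \emph{et al.}, ``Universal approximation theorems of fully connected binarized neural networks,'' arXiv:2102.02631, 2021.
\bibitem{Nguyen} D. A. Nguyen, E. Araya, A. Fono, G. Kutyniok, ``Time to spike? Understanding the representational power of spiking neural networks in discrete time,'' \emph{ICML}, 2025.
\bibitem{Kong} I. Kong, J. Chen, S. Langer, J. Schmidt-Hieber, ``On the expressivity of deep Heaviside networks,'' arXiv:2505.00110, 2025.
\bibitem{GL} C. S. G\"unt\"urk, W. Li, ``Approximation of functions with one-bit neural networks,'' arXiv:2112.09181, 2021.
\bibitem{Ou} W. Ou, P. Schenkel, H. B\"olcskei, ``Three quantization regimes for ReLU networks,'' arXiv:2405.01952, 2024.
\bibitem{Nech} E. I. Nechiporuk, ``On the synthesis of circuits of threshold elements,'' \emph{Problemy Kibernetiki} 11, 1964.
\bibitem{Lup} O. B. Lupanov, ``On the synthesis of circuits of threshold elements,'' \emph{Problemy Kibernetiki} 26, 1973.
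\bibitem{Ver} R. Vershynin, ``Memory capacity of neural networks with threshold and ReLU activations,'' arXiv:2001.06938, 2020.
\bibitem{KT} A. N. Kolmogorov, V. M. Tikhomirov, ``$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces,'' \emph{Uspekhi Mat. Nauk} 14, 1959.
\bibitem{Yar} D. Yarotsky, ``Optimal approximation of continuous functions by very deep ReLU networks,'' \emph{COLT}, 2018.
\bibitem{Kashin} B. S. Kashin, ``Diameters of some finite-dimensional sets and classes of smooth functions,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 41, 1977.
\bibitem{LV} Yu. Lyubarskii, R. Vershynin, ``Uncertainty principles and vector quantization,'' \emph{IEEE Trans. Inform. Theory} 56, 2010.
\bibitem{Spencer} J. Spencer, ``Six standard deviations suffice,'' \emph{Trans. Amer. Math. Soc.} 289, 1985.
\bibitem{LSV} L. Lov\'asz, J. Spencer, K. Vesztergombi, ``Discrepancy of set-systems and matrices,'' \emph{European J. Combin.} 7, 1986.
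\bibitem{vN} J. von Neumann, ``Probabilistic logics and the synthesis of reliable organisms from unreliable components,'' \emph{Automata Studies}, 1956.
\bibitem{Pip} N. Pippenger, ``On networks of noisy gates,'' \emph{FOCS}, 1985.
\bibitem{Zhou} C. Zhou, Q. Zhuang, M. Mattina, P. N. Whatmough, ``Information contraction in noisy binary neural networks and its implications,'' arXiv:2101.11750, 2021.
\bibitem{Norton} C. C. Norton, ``Universal construction and exact self-reproduction in ternary McCulloch--Pitts networks,'' arXiv:2610.12251, 2026.
\bibitem{Wang} Y. Wang \emph{et al.}, ``On the universal approximation property and equivalence of stochastic computing-based neural networks and binary neural networks,'' arXiv:1803.05391, 2018.
\bibitem{MM} T. Merkh, G. Mont\'ufar, ``Stochastic feedforward neural networks: universal approximation,'' arXiv:1910.09763, 2019.
\bibitem{Manita} O. A. Manita, M. A. Peletier, J. W. Portegies, J. Sanders, A. Senen-Cerda, ``Universal approximation in dropout neural networks,'' arXiv:2012.10351, 2020.
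\bibitem{Stocks} N. G. Stocks, ``Suprathreshold stochastic resonance in multilevel threshold systems,'' \emph{Phys. Rev. Lett.} 84, 2000.
\bibitem{KD} A. Kipnis, J. C. Duchi, ``Mean estimation from one-bit measurements,'' arXiv:1901.03403, 2019.
\bibitem{LS} I. Lau, J. Scarlett, ``Sequential 1-bit mean estimation with near-optimal sample complexity,'' \emph{AISTATS}, 2026.
\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{IS} Yu. I. Ingster, I. A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer, 2003.
\bibitem{LT} M. Ledoux, M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{Bonami} A. Bonami, ``\'Etude des coefficients de Fourier des fonctions de $L^p(G)$,'' \emph{Ann. Inst. Fourier} 20, 1970.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}
We use the following known results. The $X_l$ are independent bounded random vectors in a finite-dimensional normed space, and the $\sigma_l$ are independent uniform signs, independent of the $X_l$.
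\begin{itemize}
\item \emph{Symmetrization} \cite{LT}: $\E\|\sum(X_l-\E X_l)\|^p\le2^p\,\E\|\sum\sigma_lX_l\|^p$ for $p\ge1$.
\item \emph{L\'evy's inequality} \cite{LT}: $\PP(\max_b\|\sum_{l\le b}\sigma_lX_l\|>t)\le2\PP(\|\sum_l\sigma_lX_l\|>t)$.
\item \emph{Contraction} \cite{LT}: $\E\sup_z\big|\sum\sigma_l|z_l|\big|\le2\E\sup_z|\sum\sigma_lz_l|$, where $z$ ranges over a bounded set.
\item \emph{Bonami's inequality} \cite{Bonami}: a polynomial $Z$ of degree $D$ in the $\sigma_l$ satisfies $\E Z^4\le9^D(\E Z^2)^2$.
\item \emph{Rounding} \cite{Spencer,LSV}: if $G\in[-1,1]^{M\times M'}$ with $M'\le M$, and $w\in[-1,1]^{M'}$, then some sign vector $w'$ satisfies $\|G(w-w')\|_\infty\le K_0\sqrt M$, where $K_0$ is absolute.
\end{itemize}

A \textbf{binary form} of a layer is an affine function of its outputs in which every output has coefficient $+1$ or $-1$. The first lemma says that a noisy layer can act as an almost linear amplifier.

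\begin{lemma}\label{lem:amp}
There is an absolute constant $C_0$ with the following property. Let $k,r\ge1$ be integers, $A\ge h>0$, $\eta,\delta\in(0,1/2]$ and $\sg\ge0$, and suppose that
\begin{equation}\label{eq:r}
r\ge C_0\,\frac{\sg^2}{h(h+\sg)}\log\Big(\frac k\delta\cdot\frac{A+\sg}{h+\sg}\Big).
\end{equation}
Then there are a layer of at most $C_0kr(A+\sg/\eta)/h$ neurons $H(y_i-\theta+\nu)$, reading signals $y_1,\dots,y_k$, and binary forms $\Lambda_{I,t}$ of this layer, such that the following holds for every bias noise of level $\sg$. With probability at least $1-\delta$,
\begin{equation}\label{eq:amp}
\Big|\frac h{2r}\Lambda_{I,t}-\sum_{i\in I}(y_i-t)\Big|\le7kh+\eta\sum_{i\in I}|y_i-t|
\end{equation}
simultaneously for all $y\in[-A,A]^k$, $I\subset\{1,\dots,k\}$ and $t\in h\Z\cap[-A,A]$.
\end{lemma}

\begin{proof}
All constants in this proof are absolute. Dividing signals, thresholds and noise by $h$ changes no output, so we assume $h=1$. Put $W=\lceil2A+\sg/\eta\rceil$ and $K=W+\lceil A\rceil$. A \emph{bank} reading a signal $y$ has $r$ neurons $H(y-j+\nu)$ for each integer $|j|\le K$. For an interval $G\subset[-K,K]$, let $rZ(G,y)$ be the number of its active neurons with $j\in G$.

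\emph{Step 1: fluctuations.} We claim that, with probability at least $1-\delta/(2k)$,
\begin{equation}\label{eq:bank}
|Z(G,y)-\E Z(G,y)|\le3\qquad\text{for all $G$ and all }y\in[-A,A].
\end{equation}
This is trivial if $\sg=0$, so let $\sg>0$. Both $Z$ and $\E Z$ are non-decreasing in $y$, and $\E Z(G,y+1)-\E Z(G,y)\le1$. Every interval is a difference of two initial intervals. It therefore suffices to prove the bound $1$ for initial intervals and for $y\in(\Z+\frac12)\cap[-A-1,A+1]$.

Split these values of $y$ into at most $C(A+\sg)/(1+\sg)$ blocks, each consisting of at most $\lfloor\sg\rfloor+1$ consecutive values. Fix a block with endpoints $y_0\le y_1$. Number the neurons so that their thresholds $j_l$ are non-decreasing, and write
\[
H(y-j_l+\nu_l)=H(y_0-j_l)+U_l+V_l(y),\qquad V_l(y)=\one[y_0<j_l-\nu_l\le y],
\]
where $U_l=H(y_0-j_l+\nu_l)-H(y_0-j_l)$. Let $\Xi$ be the maximum of $r|Z-\E Z|$ over initial intervals and over $y$ in the block. Symmetrization, followed by L\'evy's inequality for the maximum norm in $y$, gives
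\[
\|\Xi\|_{L^p}\le4\Big\|\max_y\Big|\sum_l\sigma_l\big(U_l+V_l(y)\big)\Big|\Big\|_{L^p}.
\]
Given the noise, the sums $\sum_l\sigma_lV_l(y)$ are partial sums of $\sum_l\sigma_lV_l(y_1)$, taken in the order of $j_l-\nu_l$. A second use of L\'evy's inequality, conditionally on the noise, yields
\[
\|\Xi\|_{L^p}\le4\Big\|\sum_l\sigma_lU_l\Big\|_{L^p}+8\Big\|\sum_l\sigma_lV_l(y_1)\Big\|_{L^p}.
\]
Let $\rho_l$ be the distance from $j_l$ to $[y_0,y_1]$. The variables $U_l$ and $V_l(y_1)$ are bounded by $1$, and they vanish unless $|\nu_l|\ge\rho_l$. If $\rho_l>0$, they are thus also bounded by $|\nu_l|/\rho_l$. By \eqref{eq:tail}, each of the last two sums has independent centred sub-Gaussian terms with parameters $C\min(1,\sg/\rho_l)$. Moreover,
\[
\sum_l\min(1,\sg^2/\rho_l^2)\le r\lfloor\sg\rfloor+2r\sum_{i\ge0}\min\Big(1,\frac{\sg^2}{(i+1/2)^2}\Big)\le\frac{Cr\sg^2}{1+\sg}.
\]
Hence $\|\Xi\|_{L^p}\le C\sqrt{pr\sg^2/(1+\sg)}$ for all $p\ge1$, and so $\PP(\Xi>r)\le2\exp(-cr(1+\sg)/\sg^2)$. A union bound over the blocks and \eqref{eq:r} prove the claim.

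\emph{Step 2: means.} Let $G_t=[t-W,t+W]$, and let $[z]_W$ be the point of $[-W,W]$ nearest to $z$. For every real $z$, the sum $\sum_{j\in G_t\cap\Z}H(z-j)$ is within $1$ of $W+[z-t]_W$. Symmetry gives $\E[\nu]_W=0$. If $|z|\le2A$, the difference $[z+\nu]_W-[\nu]_W$ lies between $0$ and $z$, and it equals $z$ when $|\nu|\le\sg/\eta$. The last condition fails with probability at most $2e^{-1/(2\eta^2)}\le\eta$. Therefore
\begin{equation}\label{eq:mean}
|\E Z(G_t,y)-W-(y-t)|\le1+\eta|y-t|\qquad(|y|\le A).
\end{equation}

\emph{Step 3: the forms.} Give each signal $y_i$ two banks, with counts $Z_i$ and $Z_i'$. With $G_*=[-K,K]$, set
\[
\Lambda_{I,t}=r\sum_{i=1}^k\big(Z_i(G_*,y_i)-Z_i'(G_*,y_i)\big)+2r\sum_{i\in I}\big(Z_i'(G_t,y_i)-W\big).
\]
Every neuron has coefficient $\pm1$, and the first sum has mean zero. With probability at least $1-\delta$, all $2k$ banks satisfy \eqref{eq:bank}. Together with \eqref{eq:mean}, this gives \eqref{eq:amp}. The layer has $2kr(2K+1)$ neurons.
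\end{proof}

The second lemma stores an arbitrary set in binary weights, with a large margin.

\begin{lemma}\label{lem:code}
For each integer $D\ge1$ there is $C_D$ with the following property. Let $\Omega=\{0,\dots,q-1\}^D$, $M=q^D$, $m\ge C_DM$ and $\Gamma=m/(2\cdot3^D\sqrt M)$. There are functions
\[
\chi_j(u)=\prod_{l=1}^Dg_{j,l}(u_l),\qquad g_{j,l}:\{0,\dots,q-1\}\to\{\pm1\},\qquad j=1,\dots,m,
\]
such that every $U\subset\Omega$ has a vector $w^U\in\{\pm1\}^m$ with $\|\sum_jw^U_j\chi_j-\Gamma\one_U\|_\infty\le\Gamma/10$.
\end{lemma}

\begin{proof}
Choose all values of all the $g_{j,l}$ as independent uniform signs, and view $\chi_j$ as a vector in $\R^M$. For a unit vector $z$, the variable $\langle\chi_j,z\rangle$ has second moment $1$ and, by Bonami's inequality, fourth moment at most $9^D$. H\"older's inequality gives $\E|\langle\chi_j,z\rangle|\ge3^{-D}$. By symmetrization and contraction,
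\[
\E\sup_{|z|=1}\Big|\sum_j\big(|\langle\chi_j,z\rangle|-\E|\langle\chi_j,z\rangle|\big)\Big|\le4\,\E\Big|\sum_j\sigma_j\chi_j\Big|\le4\sqrt{mM}.
\]
If $m\ge64\cdot9^DM$, we can therefore fix the $\chi_j$ so that $\sum_j|\langle\chi_j,z\rangle|\ge\Gamma\sqrt M\,|z|$ for all $z$. The left side is the support function of the convex set $\{\sum_jw_j\chi_j:w\in[-1,1]^m\}$. This set thus contains the ball of radius $\Gamma\sqrt M$, and in particular it contains $\Gamma\one_U$.

Take a vertex of the polytope $\{w\in[-1,1]^m:\sum_jw_j\chi_j=\Gamma\one_U\}$. At most $M$ of its coordinates differ from $\pm1$. Rounding them causes an error of at most $K_0\sqrt M$, which is at most $\Gamma/10$ when $m\ge20\cdot3^DK_0M$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:upper}}
It suffices to treat a continuous $f$ with the error $2\omega$, where $\omega=\omega_f(\eps/2)$. We assume $\omega>0$, since otherwise $f$ is constant. We shall describe a network with weights $\pm1$. Once it is fixed, we give these weights means of the same sign and of very large magnitude. By \eqref{eq:tail}, the noise then changes no quantized weight, except with probability $\delta/6$. So only the bias noise needs further attention.

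\emph{Step 1: the table.} Let $B\in\{\pm1\}^{d\times d}$ have entries $+1$, except that $B_{ii}=-1$ for $i\ge2$. It is invertible. Put $y=Bx$ and $A=dS$, so that $y\in[-A,A]^d$. For $y\in\R^d$, let $\tilde f(y)$ be the value of $f$ at the point of $X^0$ nearest to $B^{-1}y$.

Let $q\ge2$ be the least integer such that, with $n=q^4$ and $\Delta=2A/n$, we have $\Delta\le\eps$ and $|B^{-1}z|\le\eps/2$ whenever $\|z\|_\infty\le\Delta$. Put $D=2d$ and $M=q^D$. Then $n\asymp\eps^{-1}$ and $M\asymp\eps^{-d/2}$. Let $t_p=-A+p\Delta$ for $p\in\Z$. An \emph{address} $\alpha\in\{0,\dots,n-1\}^d$ has the centre $\bar y_\alpha=(t_{\alpha_i}+\Delta/2)_i$. Define $F(\alpha)=\lfloor\tilde f(\bar y_\alpha)/\omega\rfloor$. Then $F$ changes by at most $1$ between adjacent addresses, and
\begin{equation}\label{eq:table}
\|Bx-\bar y_\alpha\|_\infty\le\Delta\quad\Longrightarrow\quad|\omega F(\alpha)-f(x)|\le2\omega\qquad(x\in X^0).
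\end{equation}

Write $\alpha=q^2u+v$ with $u,v\in\{0,\dots,q^2-1\}^d$. List the values of $v$ along a path $v^0,\dots,v^{M-1}$ in which consecutive points are adjacent. Then
\[
F(u,v^p)=\min F+\sum_{l=1}^{dn}\one[F(u,v^0)\ge\min F+l]+\sum_{i=1}^{M-1}\big(F(u,v^i)-F(u,v^{i-1})\big)\one[p\ge i].
\]
The increments lie in $\{-1,0,1\}$. Separating the positive and the negative ones gives sets $U_b,V_b$ and signs with
\begin{equation}\label{eq:rect}
F(u,v)=\min F+\sum_{b}\pm\one_{U_b}(u)\one_{V_b}(v),
\end{equation}
where the sum has at most $2M+dn$ terms.

\emph{Step 2: the parameters.} Let $C_1\ge1$ be a large constant depending on $d$, and put
\[
\pi_0=\frac{\delta}{C_1n^d},\qquad\tau=1+\sg\sqrt{2\log(2/\pi_0)} .
\]
Call a neuron \emph{faulty} if its bias noise satisfies $|\nu|\ge\tau$. This has probability at most $\pi_0$. Let $m$ be the least integer allowed in Lemma~\ref{lem:code} for which $\Gamma\ge10\tau$.

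Layers 2 and 5 will each have at most $(d+2)n^d$ neurons, and layer 4 will have $2Dm$. For large $C_1$, the union bound and Markov's inequality show that each of the following events fails with probability at most $\delta/6$: layer 2 has no faulty neuron; layer 5 has no faulty neuron; layer 4 has at most $\Gamma/20$ faulty neurons. For the last event, note that $2Dm\pi_0/(\Gamma/20)=80D3^D\sqrt M\pi_0$.

Layers 1 and 3 will come from Lemma~\ref{lem:amp}, used with failure probability $\delta/6$ and with the least integer $r\ge\tau$ satisfying \eqref{eq:r}. The event in that lemma covers all values of the signals, so it applies even though the signals depend on earlier noise. Counting the weights, we have six events. We work on their intersection, which has probability at least $1-\delta$, and we consider an arbitrary $x\in X^0$.

\emph{Step 3: layers 1 and 2.} Apply Lemma~\ref{lem:amp} to the $d$ signals $y=Bx$, with $\eta=1/2$ and $h=\Delta/(56d)$. Note that $t_p\in h\Z$. Layer 2 has one neuron $z_{i,p}$ with pre-activation $\Lambda_{\{i\},t_p}$ for each $1\le i\le d$ and $1\le p<n$. If $|y_i-t_p|\ge\Delta/2$, then by \eqref{eq:amp} this form has the sign of $y_i-t_p$ and magnitude at least $(2r/h)(\Delta/8)\ge\tau$. Hence
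\begin{equation}\label{eq:thermo}
z_{i,p}=H(y_i-t_p)\qquad\text{whenever }|y_i-t_p|\ge\Delta/2 .
\end{equation}
For each $i$, at most one $p$ is not covered by \eqref{eq:thermo}. Whatever that neuron outputs, $z_{i,p}$ is non-increasing in $p$. So $z_{i,p}=\one[\alpha_i\ge p]$ for an address $\alpha$ with $\|y-\bar y_\alpha\|_\infty\le\Delta$. By \eqref{eq:table}, it remains to compute $F(\alpha)$ exactly.

\emph{Step 4: layers 3 and 4.} Every function $e:\{0,\dots,n-1\}\to\{0,1\}$ satisfies
\begin{equation}\label{eq:ternary}
e(\alpha_i)=e(0)+\sum_{p=1}^{n-1}\big(e(p)-e(p-1)\big)z_{i,p}.
\end{equation}
Regard the right side as an affine function of all of layer 2, with coefficients in $\{-1,0,1\}$. For each $i'\le d$, form the alternating sum, in increasing order of $p$, of those $z_{i',p}$ whose coefficient is zero. By monotonicity, each such sum is $0$ or $1$. Let $\beta$ be their total. Then $e(\alpha_i)+\beta$ and $e(\alpha_i)-\beta$ are binary forms of layer 2. They take values in $[-d-1,d+1]$, and their sum is $2e(\alpha_i)$.

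The address has $4d$ digits in base $q$. Of these, $D$ describe $u$ and $D$ describe $v$, so we may identify $u$ and $v$ with points of $\Omega$. Apply the construction above to the indicator of each value of each digit. This gives $k=8dq$ signals. Layer 3 is given by Lemma~\ref{lem:amp} for these signals, with $d+1$ in place of $A$, with $h=1/(28k)$ and with $\eta=1/(4k(d+1))$. For $t=0$, the right side of \eqref{eq:amp} is at most $1/2$.

Take the functions $\chi_j$ of Lemma~\ref{lem:code}, and let $s_j(u)$ be the number of $l$ with $g_{j,l}(u_l)=-1$. This is a sum of distinct digit indicators, so $2s_j(u)$ is the sum of a fixed set $I$ of signals. For $p=1,\dots,D$, put in layer 4 a neuron with pre-activation $\Lambda_{I,0}-(2r/h)(2p-1)$. This has the sign of $s_j(u)-p+\frac12$ and magnitude at least $r/h\ge\tau$. Unless it is faulty, the neuron therefore outputs $\one[s_j(u)\ge p]$. Do the same for $v$.

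\emph{Step 5: layer 5 and the output.} We have $\frac12\chi_j(u)=\frac12+\sum_{p=1}^D(-1)^p\one[s_j(u)\ge p]$. Substituting the outputs of layer 4 for these indicators turns
\[
\frac12\sum_jw_j^{U_b}\chi_j(u)+\frac12\sum_jw_j^{V_b}\chi_j(v)-\frac34\Gamma
\]
into a binary form of layer 4. We use it as the pre-activation of neuron $b$ of layer 5. The faulty neurons of layer 4 change it by at most $\Gamma/20$. By Lemma~\ref{lem:code}, it is thus within $3\Gamma/20$ of $\frac\Gamma2\big(\one_{U_b}(u)+\one_{V_b}(v)-\frac32\big)$. Its magnitude is at least $\Gamma/10\ge\tau$, so the neuron outputs $\one_{U_b}(u)\one_{V_b}(v)$. By \eqref{eq:rect}, an affine map with weights $\pm\omega$ now returns $\omega F(\alpha)$.

\emph{Step 6: the size.} We have $\tau\ge1+\sg$ and $\tau^2\asymp1+\sg^2\log(n/\delta)$. Since $J\ge1$ and $\log(n/\delta)\lesssim n\log(1/\delta)$,
\[
n\tau^2\lesssim\eps^{-1}+\cT .
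\]
By Lemma~\ref{lem:amp}, the size of layer 1 is at most a constant times
\[
\frac{1+\sg}\eps\Big(\tau+\frac{\sg^2}{\eps(\eps+\sg)}\log\frac J\delta\Big)\lesssim n\tau^2+\cT .
\]
Since $k^4\asymp n$, the size of layer 3 is at most a constant times
\[
k^2(1+k\sg)\Big(\tau+\frac{k^2\sg^2}{1+k\sg}\log\frac k\delta\Big)\lesssim n\tau^2 .
\]
Layer 4 has $2Dm\lesssim M+\tau\sqrt M\lesssim M+\tau^2$ neurons, and layers 2 and 5 have $O(M+n)$. The total is $O(\cN(\eps,\sg,\delta))$.

\emph{Step 7: two hidden layers.} By trigonometric approximation with period $4A$, the function $\tilde f$ is within $\omega$, on $[-A,A]^d$, of a sum $\sum_{j=1}^{m'}\phi_j(a_j\cdot y)$ with $a_j\in\Z^d$ and $\phi_j$ continuous. Let $\kappa=\omega/(3m')$. Sample $\phi_j$ on a fine grid and round the values down to $\kappa\Z$. On the relevant bounded interval, this approximates $\phi_j$ within $2\kappa$ by a staircase $c_j+\kappa\sum_\theta\pm H(\,\cdot-\theta)$ with distinct thresholds. Choose $\gamma>0$ so that the thresholds of each staircase are at least $2\gamma$ apart.

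Take as signals enough copies of the $\pm y_i$ that each $a_j\cdot y$ is the sum of a set $I_j$ of signals. Apply Lemma~\ref{lem:amp} with failure probability $\delta/3$, and with $h,\eta$ so small that the error in \eqref{eq:amp} for $t=0$ is at most $\gamma/2$. For each step of each staircase, use a neuron with pre-activation $\Lambda_{I_j,0}-2r\theta/h$. For large $r$, all their bias noises have magnitude less than $r\gamma/h$, except with probability $\delta/3$. Each such neuron then outputs $H(a_j\cdot y-\theta)$ unless $|a_j\cdot y-\theta|<\gamma$. At any input, at most one neuron per staircase is wrong. The total error is at most $\omega+3m'\kappa=2\omega$. \qed

\subsection*{Proof of Theorem~\ref{th:gauss}}
It suffices to find one function for each term of $\cN$, and then to take the one for the largest term. The grid $3\eps\Z^d\cap X^0$ has $P\asymp\eps^{-d}$ points. Every assignment of the values $\pm3\eps/2$ to these points extends to a function in $\Lip_1(X^0)$. Any function within $\eps$ of the extension has the prescribed signs on the grid.

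\emph{Step 1: the term $\eps^{-d/2}$.} If a network $(\eps,\delta)$-approximates $f$, then some realization of it is a deterministic ternary network within $\eps$ of $f$. We count the sign patterns on the grid of such networks of size at most $N$. There are at most $2^N$ architectures, each with at most $3^{N(N+d)}$ choices of hidden weights. Given the weights and the earlier layers, varying the bias of a neuron produces at most $P+1$ behaviours on the grid. The affine map produces at most $(P+1)^{N+1}$ patterns, since this bounds the number of regions of $P$ hyperplanes in $\R^{N+1}$. Realizing all patterns therefore requires
\[
2^P\le2^N3^{N(N+d)}(P+1)^{2N+1}.
\]
For small $\eps$ this gives $N\gtrsim\sqrt P$. This step is valid for every noise.

\emph{Step 2: the term $\eps^{-1}$.} From now on let $n=\lfloor S/(3\eps)\rfloor$, and take $f_*\in\Lip_1(X^0)$ with $f_*(3\eps j,0,\dots,0)=(-1)^j3\eps/2$ for $0\le j\le n$. Along the first axis, each first-layer neuron switches at most once, while the output must change sign $n$ times. So the first layer has at least $n$ neurons.

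\emph{Step 3: reduction to one dimension.} Suppose that a network $(\eps,\delta)$-approximates $f_*$, and that its first-layer bias noises have a common symmetric density. At the input $(t,0,\dots,0)$, a first-layer neuron outputs $H(wt+b+\nu)$ with $w\in\{-1,0,1\}$. By Fubini's theorem, we can fix all the other noise, and then the bias noise of the neurons with $w=0$, so that the probability of success remains at least $1-\delta$. At the grid points, each remaining first-layer neuron almost surely outputs $\one[T_i\le t]$ or its complement. Here $T_1,\dots,T_N$ are independent, their laws are translates of the noise law, and $N$ is at most the size.

Write $Y_T(t)=(\one[T_i\le t])_{i\le N}$. Taking the sign of the output gives a deterministic map $g:\{0,1\}^N\to\{\pm1\}$ such that
\begin{equation}\label{eq:good}
\PP(T\in G)\ge1-\delta,\qquad G=\big\{T\in\R^N:g(Y_T(3\eps j))=(-1)^j\text{ for }0\le j\le n\big\}.
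\end{equation}

\emph{Step 4: the term $\cT$.} Let $\sg>0$, and let $T_i$ be Gaussian with mean $\theta_i$ and variance $\sg^2$. Put
\[
\rho=3\eps\lceil4+\sg/\eps\rceil,\qquad K=1+\Big\lfloor\frac{S-3\eps}{2\rho}\Big\rfloor,\qquad s_j=2(j-1)\rho\quad(1\le j\le K).
\]
Then $K\asymp J$, and $s_j$ and $s_j+3\eps$ are consecutive grid points in $[0,S]$. The windows $I_j=(s_j-\rho,s_j+\rho)$ are disjoint. Define the $C^1$ functions
\[
u_j(t)=3\eps\cos^2\frac{\pi(t-s_j)}{2\rho}\,\one_{I_j}(t),\qquad\psi_j(t)=t+u_j(t),\qquad\psi_0(t)=t .
\]
We have $|u_j'|\le\min(1/2,2\eps/\sg)$, so $\psi_j$ is an increasing bijection of $\R$. Let it act on $\R^N$ coordinatewise. Then $Y_{\psi_j(T)}(\psi_j(t))=Y_T(t)$.

The sets $G_j=\psi_j(G)$, $0\le j\le K$, are pairwise disjoint. Indeed, suppose that $\psi_j(T)=\psi_k(T')$ with $T,T'\in G$, $j\ge1$ and $k\ne j$. Since $\psi_j(s_j)=s_j+3\eps=\psi_k(s_j+3\eps)$, we get $Y_T(s_j)=Y_{T'}(s_j+3\eps)$. But $g$ takes opposite values on these two vectors.

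Let $P_j$ be the law of $\psi_j(T)$. By \eqref{eq:good} and disjointness, $P_j(G_j)\ge1-\delta$ and $\sum_{j\ge1}P_0(G_j)\le\delta$. The relative entropy between Bernoulli laws with means $a'$ and $b'$ is at least $a'\log(1/b')-\log2$. Data processing and joint convexity therefore give
\begin{equation}\label{eq:fano}
\frac1K\sum_{j=1}^K\KL(P_j\|P_0)\ge(1-\delta)\log\frac K\delta-\log2\ge\frac12\log\frac K\delta,
\end{equation}
where we used $K/\delta\ge8$. On the other hand, a change of variables and Gaussian integration by parts give
\begin{align*}
\KL(P_j\|P_0)&=\sum_i\E\Big[\frac{u_j(T_i)^2+2u_j(T_i)(T_i-\theta_i)}{2\sg^2}-\log\big(1+u_j'(T_i)\big)\Big]\\
&=\sum_i\E\Big[\frac{u_j(T_i)^2}{2\sg^2}+u_j'(T_i)-\log\big(1+u_j'(T_i)\big)\Big]
\le\frac{9\eps^2}{\sg^2}\sum_i\PP(T_i\in I_j).
\end{align*}
The last step uses $z-\log(1+z)\le z^2$ for $|z|\le1/2$. As the windows are disjoint, the sum over $j$ is at most $9N\eps^2/\sg^2$. By \eqref{eq:fano},
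\[
N\ge\frac{K\sg^2}{18\eps^2}\log\frac K\delta\gtrsim\cT .
\]
This completes the proof. \qed

\subsection*{Proof of Theorem~\ref{th:uniform}}
\emph{Step 1: the upper bound.} Almost surely, every entry of the noise has magnitude less than $1/2$. Weights with means in $\{-1,0,1\}$ are therefore exact. So are all neurons after the first layer whose biases lie in $\Z+\frac12$. We use the notation of Step~1 in the proof of Theorem~\ref{th:upper}, and we first arrange \eqref{eq:thermo} with three layers.

Put $R=2a/\Delta$, $L=\lfloor\log_2R\rfloor$ and $s_j=t_j-\Delta/2$. Then $12\le R\lesssim n$ and $L\asymp\log(a/\eps)$. For each $i\le d$ and each integer $-2^L\le j\le n$, layer 1 has $r$ neurons $H(y_i-s_j-a+\nu)$. At $y_i=s_p$, such a neuron is active with probability $(p-j)/R$, provided that $0\le p-j\le R$.

For $1\le p<n$ and $0\le l<L$, count the active neurons reading $y_i$ with $2^l\le p-j<2^{l+1}$. The means of this count at $y_i=s_p$ and at $y_i=s_{p+1}$ differ by $r2^l/R$, and both are at most $2r4^l/R$. A neuron of layer 2 tests whether the count reaches the midpoint of the two means. By Bernstein's inequality, at either point the test errs with probability at most $e^{-r/(20R)}$.

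For fixed $i$ and $p$, the $L$ tests use disjoint sets of neurons, so they are independent. Let $z_{i,p}$, in layer 3, be their majority, with ties resolved as $0$. At either point it errs with probability at most $2^Le^{-rL/(40R)}$. Since $L\lesssim\log(n/\delta)$, the choice $r=\lceil CR\log(n/\delta)/L\rceil$ makes this at most $\delta/(2dn)$. Each $z_{i,p}$ is non-decreasing in $y_i$. Hence, with probability at least $1-\delta$, \eqref{eq:thermo} holds for all inputs.

Layer 4 has a neuron $H(\sum_{i\le d}\one[u_i=u_i^*]-d+\frac12)$ for each $u^*\in\{0,\dots,q^2-1\}^d$, and likewise for each value of $v$. By \eqref{eq:ternary}, its weights are ternary. Layer 5 computes the products in \eqref{eq:rect} as $H(\one_{U_b}(u)+\one_{V_b}(v)-\frac32)$, and the output is $\omega F(\alpha)$. The size is $O(nr+nL+M)=O(nr+M)$, as claimed.

\emph{Step 2: likelihood ratios for the lower bound.} The term $\eps^{-d/2}$ was obtained in the proof of Theorem~\ref{th:gauss}. For the other term, start from \eqref{eq:good} and measure lengths in units of $3\eps$. The grid is now $\{0,\dots,n\}$, and $T_i$ is uniform on an interval $[\theta_i,\theta_i+R]$, where now $R=2a/(3\eps)$. We have $4\le R\lesssim n$. Write $p_i(j)=\PP(T_i\le j)$.

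Call $j\in\{0,\dots,n-1\}$ \emph{regular} if, for every $\rho\ge1$, at most $28\rho N/n$ of the $2N$ endpoints $\theta_i,\theta_i+R$ lie in $[j-\rho,j+\rho]$. At least $n/2$ indices are regular. To see this, choose a violating interval for each irregular index. By Vitali's covering lemma, some disjoint subfamily covers them all after tripling. Its radii sum to at most $n/14$, and a tripled interval contains at most $7\rho$ integers.

Fix a regular $j$. Let $q_i$ be whichever of $p_i(j)$ and $p_i(j+1)$ is farther from $1/2$, breaking ties arbitrarily. Let $Q_j$ be the product of the Bernoulli laws with means $q_i$. For some $j^*\in\{j,j+1\}$ we have $Q_j(g\ne(-1)^{j^*})\ge1/2$. Put $p_i=p_i(j^*)$ and $\gamma_i=q_i-p_i$. Then
\begin{equation}\label{eq:gamma}
|\gamma_i|\le\min(1/R,\;p_i,\;1-p_i).
\end{equation}
This is clear if $p_i$ and $q_i$ lie on the same side of $1/2$. Otherwise it follows from $\min(p_i,1-p_i)\ge1/2-1/R\ge1/R$. The likelihood ratio of $Q_j$ to the law of $Y_T(j^*)$, evaluated at $Y_T(j^*)$, is
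\[
Z_j=\prod_{i:\gamma_i\ne0}\Big(1+\gamma_i\,\frac{\one[T_i\le j^*]-p_i}{p_i(1-p_i)}\Big).
\]
By the choice of $j^*$, we have $\E[Z_j\one_{T\notin G}]\ge1/2$. Let $\bar Z$ be the average of $Z_j$ over the regular indices. The Cauchy--Schwarz inequality and \eqref{eq:good} give $\E\bar Z^2\ge1/(4\delta)$, and so
\begin{equation}\label{eq:second}
\E\bar Z^2-1\ge\frac1{8\delta}\ge1 .
\end{equation}

\emph{Step 3: the second moment.} Let $j,k$ be regular with $s=k^*-j^*\ge0$, and let primes denote the quantities attached to $k$. The covariance of $\one[T_i\le j^*]$ and $\one[T_i\le k^*]$ is $p_i(1-p_i')$. Hence
\[
\E Z_jZ_k=\prod_{i:\gamma_i\gamma_i'\ne0}(1+c_i),\qquad c_i=\frac{\gamma_i\gamma_i'}{(1-p_i)p_i'} .
\]
By \eqref{eq:gamma}, every index in this product satisfies $\theta_i<j^*\le k^*<\theta_i+R$. In particular, the product equals $1$ if $s\ge R$. Since $p_i'+(1-p_i)\ge1$, \eqref{eq:gamma} also gives
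\[
|c_i|\le|\gamma_i\gamma_i'|\Big(\frac1{p_i'}+\frac1{1-p_i}\Big)
\le\frac1R\Big[\min\Big(1,\frac1{k^*-\theta_i}\Big)+\min\Big(1,\frac1{\theta_i+R-j^*}\Big)\Big].
\]
Both distances on the right lie in $[s,R]$. Group the endpoints dyadically by these distances, with one group for distances at most $1$. By regularity, each group contributes $O(N/(nR))$ to $\sum_i|c_i|$. For $s<R$ we obtain
\[
\E Z_jZ_k\le\exp\sum_i|c_i|\le\Big(\frac{4R}{1+s}\Big)^{\kappa},\qquad\text{where }\kappa=\frac{CN}{nR}.
\]
Given $j$ and $s$, at most four indices $k$ satisfy $|k^*-j^*|=s$. Therefore
\begin{equation}\label{eq:sum}
\E\bar Z^2-1\le\frac8n\sum_{0\le s<R}\Big[\Big(\frac{4R}{1+s}\Big)^{\kappa}-1\Big].
\end{equation}

If $\kappa\le1/2$, then $z^\kappa-1\le2\kappa\sqrt z$ for $z\ge1$, so the right side of \eqref{eq:sum} is $O(\kappa R/n)=O(\kappa)$. By \eqref{eq:second}, we conclude that $\kappa\gtrsim1$ in every case. The sum in \eqref{eq:sum} is also at most $(4R)^{\kappa+1}$, so \eqref{eq:second} gives
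\[
(\kappa+1)\log(4R)\ge\log\frac n{64\delta}.
\]
For small $\eps$, these two bounds imply $\kappa\gtrsim\log(n/\delta)/\log R$. Thus
\[
N\gtrsim nR\,\frac{\log(n/\delta)}{\log R}\asymp\frac a{\eps^2}\,\frac{\log(1/(\eps\delta))}{\log(a/\eps)},
\]
which completes the proof. \qed

\end{document}
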